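\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On large networks, Barber's bipartite modularity is at most five times the standard modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bipartite network can be analyzed either with the standard modularity of Newman and Girvan or with the bipartite modularity of Barber. Both functions are NP-hard to maximize, but it appears not to have been asked how far apart their maxima can be on the same network. We prove that, for all but finitely many simple bipartite networks, the maximal bipartite modularity lies between one and five times the maximal standard modularity. The constant five is best possible, and the only family that approaches it is the complete bipartite network $K_{s,s+1}$ with one edge removed. If the degrees are small compared with the number $m$ of edges and the maximal bipartite modularity is large compared with $1/m$, then the best constant is four.
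\end{abstract}

\maketitle

\section{Introduction}

A basic task in network analysis is to divide the vertices into communities and to measure how pronounced these communities are~\cite{Fo10}. The usual measure is the \textit{modularity} of Newman and Girvan~\cite{NeGi04}. For a network with $m$ edges and a division $\mathcal{C}$ of its vertices, it is
\begin{equation*}
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{D_C^2}{4m^2}\right),
\end{equation*}
where $m_C$ counts the edges inside $C$ and $D_C$ is the total degree of $C$. When every edge joins a red vertex to a blue vertex, Barber~\cite{Ba07} proposed the \textit{bipartite modularity}
\begin{equation*}
Q_b(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\right),
\end{equation*}
where $R_C$ and $B_C$ are the total degrees of the red and the blue vertices of $C$. We write $Q^*$ and $Q_b^*$ for the two maxima. Computing $Q^*$ is NP-hard by Brandes \textit{et al.}~\cite{Br08}, and computing $Q_b^*$ is NP-hard by Miyauchi and Sukegawa~\cite{MiSu15}. Additive approximation algorithms are known for both~\cite{KaMaMi16}.

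Miyauchi and Sukegawa remark that the standard modularity can be applied to a bipartite network, although it ignores the colors. It is indeed used in this way~\cite{CrPl13}. How much community structure can it then miss? Since $D_C=R_C+B_C$, we have
\begin{equation*}
Q_b(\mathcal{C})-Q(\mathcal{C})=\frac{1}{4m^2}\sum_{C\in\mathcal{C}}(R_C-B_C)^2,
\end{equation*}
so $Q^*\le Q_b^*$. The question is whether a reverse inequality holds.

For weighted networks it does not. Take two red and two blue vertices with weight matrix $\left(\begin{smallmatrix}3&1\\5&3\end{smallmatrix}\right)$. Then $Q_b^*=1/18$, whereas $Q^*=0$. For simple networks, the closest results known to us concern zero modularity. Complete bipartite networks (\textit{bicliques}) have $Q^*=0$~\cite{Bo13}. Let $K^-_{s,t}$ be the biclique $K_{s,t}$ with one edge removed. McDiarmid and Skerman~\cite{McSk23} proved that $K^-_{s,t}$ has $Q^*>0$ for $s,t\ge2$, by solving a linear Diophantine equation to balance the two colors. We are not aware of a published bound on $Q_b^*/Q^*$.

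Here we determine the best asymptotic bound. Apart from bicliques, where both maxima vanish, every simple bipartite network with sufficiently many edges satisfies
\begin{equation*}
Q^*\le Q_b^*<5Q^*.
\end{equation*}
No assumption is made on the degrees, the density, or the number of communities. The ratio tends to $5$ on $K^-_{s,s+1}$ and stays bounded away from $5$ on all other large networks. If all degrees are $o(m)$ and $mQ_b^*\to\infty$, the sharp constant is $4$. The factor $4$ is the price of balancing the two colors in every community. The excess over $4$ arises because vertices cannot be split.

Our analysis uses the random merging of communities of Dinh and Thai~\cite{DiTh15} and standard rounding arguments~\cite{BeFi81,AgSv04}. The treatment of $K^-_{s,t}$ is a quantitative form of the Diophantine idea in Ref.~\cite{McSk23}.

\section{The ratio of the two maxima}

All networks below are simple, bipartite, and given with their coloring. We discard isolated vertices and exclude bicliques. Then $Q_b^*>0$, as Lem.~\ref{lem:near} will show, and our question takes the following form.

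\begin{problem}
How small can $r=Q^*/Q_b^*$ be on networks with many edges?
\end{problem}

The letters $i$ and $j$ denote red and blue vertices, respectively. Let $A=(A_{ij})$ be the biadjacency matrix and $d_v$ the degree of $v$. The \textit{volume} of a vertex set $W$ is $\vol(W)=\sum_{v\in W}d_v/m$. The largest red degree is $pm$ and the largest blue degree is $qm$. Asymptotic statements refer to sequences of networks with $m\to\infty$. Such a sequence is \textit{hub-free} if $p,q\to0$.

Put $M_{ij}=A_{ij}-d_id_j/m$. Every row and column of $M$ sums to zero. We write $M(I,J)$ for the sum of the entries in $I\times J$, and likewise for other matrices. We also write $a^+=\max\{a,0\}$.

A \textit{fractional division} $F$ with $L$ labels gives each vertex $v$ a probability vector $F_v\in\mathbb{R}^L$. The vertex is \textit{integral} if $F_v$ is a standard basis vector $e_c$, and \textit{fractional} otherwise. Ordinary divisions are those in which all vertices are integral. With $x=\sum_i d_iF_i/m$ and $y=\sum_j d_jF_j/m$, the two modularities extend to
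\begin{align}
Q_b(F)&=\frac1m\sum_{i,j}M_{ij}\langle F_i,F_j\rangle,\nonumber\\
Q(F)&=Q_b(F)-\frac14\|x-y\|^2=\frac1m\sum_{i,j}A_{ij}\langle F_i,F_j\rangle-\frac14\|x+y\|^2.\label{eq:Q}
\end{align}
Replacing $F_v$ by $\lambda F_v+z$ for all vertices of one color, with a fixed vector $z$, multiplies $Q_b(F)$ by $\lambda$. If $L=2$, and $f$ and $g$ list the first coordinates at the red and the blue vertices, then $Q_b(F)=2f^\top Mg/m$. Since complementing $J$ changes the sign of $M(I,J)$, it follows that
\begin{equation}\label{eq:rect}
|M(I,J)|\le mQ_b^*/2\quad\text{for all } I,J.
\end{equation}

We first collect the rounding tools.

\begin{lem}\label{lem:round}
Let $F$ be a fractional division with $L$ labels.

(a) We have $Q_b(F)\le Q_b^*$ and $Q(F)\le Q^*+\sum_v d_v^2/(4m^2)$, where the sum is over the fractional vertices. If $L=2$, then $4m^2$ can be replaced by $8m^2$.

(b) Let $W$ be a set of vertices of one color. The vectors on $W$ can be changed so that at most $L-1$ vertices of $W$ are fractional, $x$ and $y$ are unchanged, and $Q_b$ does not decrease.

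(c) Give each community of a division $\mathcal{C}$ one of $L$ labels, uniformly and independently, and merge communities with equal labels. The expected bipartite modularity of the result is $(1-1/L)Q_b(\mathcal{C})$.
\end{lem}

\begin{proof}
(a) Draw the label of each $v$ from $F_v$ independently. The expectation of $Q_b$ is $Q_b(F)$. The expectation of $\|x-y\|^2$ exceeds its value at $F$ by $\sum_v(d_v/m)^2(1-\|F_v\|^2)$. For $L=2$ we have $1-\|F_v\|^2\le1/2$.

(b) The choices on $W$ that preserve $x$ and $y$ form a polytope on which $Q_b$ is affine. Take a maximizing extreme point. Each fractional vertex can move both ways along some nonzero vector with coordinate sum zero. Any $L$ such vectors are linearly dependent, so $L$ fractional vertices would contradict extremality.

(c) Two distinct communities are merged with probability $1/L$, and the entries of $M$ between distinct communities sum to $-mQ_b(\mathcal{C})$.
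\end{proof}

Next we show that a network with $Q_b^*=O(1/m)$ is almost a biclique.

\begin{lem}\label{lem:near}
There are nonempty sets $X$ of red vertices and $Y$ of blue vertices such that the number $k$ of nonzero entries of $H=A-1_X1_Y^\top$ satisfies $1\le k\le12(mQ_b^*)^2$.

For any nonempty $X,Y$ and any division $F$, let $\bar x$ and $\bar y$ be the unweighted averages of $F$ over $X$ and $Y$. Then
\begin{equation}\label{eq:defect}
\begin{split}
mQ_b(F)={}&\sum_{i,j}H_{ij}\langle F_i-\bar x,F_j-\bar y\rangle\\
&-\frac1m\Big\langle\sum_{i,j}H_{ij}(F_i-\bar x),\sum_{i,j}H_{ij}(F_j-\bar y)\Big\rangle,
\end{split}
\end{equation}
and the last term is at most $2k^2/m$ in absolute value.
\end{lem}

\begin{proof}
For sign vectors $f,g$, the corresponding division into two communities shows that $|f^\top Mg|\le2mQ_b^*$. Averaging the square over all signs gives $\sum M_{ij}^2\le4(mQ_b^*)^2$.

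Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, so that $\sum_l\sigma_l^2=m$. Since $A-M$ has rank one, the Eckart--Young theorem gives $\sum_{l\ge2}\sigma_l^2\le4(mQ_b^*)^2$. By the Cauchy--Binet formula, the squares of the $2\times2$ minors of $A$ sum to $\sum_{l<l'}\sigma_l^2\sigma_{l'}^2\le4m(mQ_b^*)^2$. A nonsingular $2\times2$ submatrix contains at most three ones. Hence some edge $i_0j_0$ lies in at most $12(mQ_b^*)^2$ such submatrices.

Let $X$ and $Y$ be the neighborhoods of $j_0$ and $i_0$. Then $H_{ij}=A_{ij}A_{i_0j_0}-A_{ij_0}A_{i_0j}$, which gives the upper bound on $k$. We have $k\ge1$ because the network is not a biclique.

For Eq.~\eqref{eq:defect}, subtract $\bar x$ from all red vectors and $\bar y$ from all blue vectors, which does not change $Q_b$. Expand $M$ using $A=1_X1_Y^\top+H$. The block $1_X1_Y^\top$ contributes zero to each of the three resulting sums. The final bound holds because two probability vectors are at distance at most $\sqrt2$.
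\end{proof}

The case of one missing edge contains the extremal networks.

\begin{lem}\label{lem:one}
Consider $K^-_{s,t}$ with $2\le s\le t$. If $t=s+1$, then $r>1/5$, and $r\to1/5$ as $s\to\infty$. If $t\ne s+1$, then $r\ge5/24-o(1)$ as $s\to\infty$.
\end{lem}

\begin{proof}
Let $ij$ be the missing edge, and let $X$ and $Y$ be the color classes, with $|X|=s$. As $m=st-1$, Eq.~\eqref{eq:defect} becomes
\begin{equation}\label{eq:one}
m^2Q_b(F)=-st\langle F_i-\bar x,F_j-\bar y\rangle.
\end{equation}
The two vectors have norms at most $\sqrt2(1-1/s)$ and $\sqrt2(1-1/t)$. Hence $m^2Q_b^*=2(s-1)(t-1)$, attained by the community $\{i\}\cup(Y\setminus\{j\})$ and its complement.

Now take a community with $a$ red vertices including $i$, and $b$ blue vertices excluding $j$. Together with its complement, it gives
\begin{equation}\label{eq:ab}
m^2Q=2(s-a)b-\tfrac12(ta-sb-1)^2.
\end{equation}

Suppose that $t=s+1$. Choosing $a=b$ as the integer nearest to $(2s+1)/5$, we obtain
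\begin{equation*}
m^2Q^*\ge\frac{(2s+1)^2}{10}-\frac12-\frac58>\frac25s(s-1),
\end{equation*}
so $r>1/5$.

For the opposite estimate, let $F$ maximize $Q$, with any number of communities. The vector $n=t\bar y-s\bar x$ has integer coordinates, and
\begin{equation*}
m(x-y)+F_i-F_j=st(\bar x-\bar y)=s(\bar x-n).
\end{equation*}
Since $Q(F)\ge0$, we have $\|x-y\|^2\le4Q_b^*$, so the displayed vector has norm $O(s)$. Thus $\|\bar x-\bar y\|=O(1/s)$, and Eqs.~\eqref{eq:Q} and \eqref{eq:one} give
\begin{equation*}
mQ^*=-\langle F_i-\bar x,F_j-\bar x\rangle-\tfrac14\|\bar x-n\|^2+o(1).
\end{equation*}
If $F_i=F_j$, this is at most $o(1)$. Otherwise $z=(F_i+F_j)/2$ has two coordinates equal to $1/2$, so $\|z-n\|^2\ge1/2$. Using $\alpha^2+\beta^2/4\ge(\alpha+\beta)^2/5$, we get
\begin{align*}
mQ^*&=\tfrac12-\|\bar x-z\|^2-\tfrac14\|\bar x-n\|^2+o(1)\\
&\le\tfrac12-\tfrac15\|z-n\|^2+o(1)\le\tfrac25+o(1).
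\end{align*}
As $mQ_b^*\to2$, we conclude that $r\to1/5$.

For $t\ne s+1$, it suffices to show that $mQ^*\ge5/12-o(1)$. We use Eq.~\eqref{eq:ab} in three cases.
\begin{itemize}
\item If $t=s$, then $a=b=\lfloor s/2\rfloor$ gives $1/2-o(1)$.
\item If $t\ge3s/2$, take $a=\lfloor s/2\rfloor$ and $b$ nearest to $ta/s$. This gives at least $1/2-s/(8t)-o(1)\ge5/12-o(1)$.
\item If $t=s+l$ with $2\le l\le s/2$, take $a$ nearest to $s\lfloor l/2\rfloor/l$ and $b=a+\lfloor l/2\rfloor$. Then $|ta-sb|\le l/2$. Both $a/s$ and $b/t$ are within $o(1)$ of $\lfloor l/2\rfloor/l\in[1/3,1/2]$. Since $l^2\le st/6$, we get at least $4/9-1/48-o(1)$, and $4/9-1/48>5/12$. \qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{lem:tiny}
In a hub-free sequence with $mQ_b^*=O(1)$ that contains no $K^-_{s,s+1}$, we have $r\ge5/24-o(1)$.
\end{lem}

\begin{proof}
Take $X,Y,H$ from Lem.~\ref{lem:near}. Exchanging the colors if necessary, let $s=|X|\le t=|Y|$. Since $m=st+O(1)$ and $t=o(m)$, we have $s\to\infty$. Call a vertex \textit{special} if its row or column of $H$ is nonzero. Passing to a subsequence, we may assume that $H$ is a fixed matrix on the special vertices and that $mQ^*+1/8$ converges to some $\omega$.

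We claim that
\begin{equation}\label{eq:omega}
\frac12\sum_{i,j}H_{ij}(\sigma_i-\mu)(\sigma_j-\mu)\le\omega\quad\text{for all }\sigma_i,\sigma_j,\mu\in[-1,1].
\end{equation}
By multilinearity and continuity, we may take $\sigma_v=\pm1$ and $|\mu|<1$. Regard the signs as two labels on the special vertices. Label the other red vertices so that the average sign on $X$ is $\mu+o(1)$. The other blue vertices all have degree $s$, and their total volume is $1-o(1)$. We can therefore label them so that $|R_C-B_C|\le s/2$ in both communities. The average sign on $Y$ is then also $\mu+o(1)$, and $m(Q_b-Q)\le s^2/(8m)\le1/8+o(1)$. Equation~\eqref{eq:defect} now proves the claim.

Taking $\mu=0$ and $\mu=-1$, we obtain
\begin{equation}\label{eq:two}
\sum_{i,j}H_{ij}\sigma_i\sigma_j\le2\omega,\qquad H(I,J)\le\omega/2\quad\text{for all } I,J.
\end{equation}

Now let $F$ maximize $Q_b$. The first sum in Eq.~\eqref{eq:defect} is affine in each of $\bar x$ and $\bar y$. Hence there are labels $\alpha,\beta$ such that
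\begin{equation*}
mQ_b^*\le\Sigma+o(1),\qquad\Sigma=\sum_{i,j}H_{ij}\langle F_i-e_\alpha,F_j-e_\beta\rangle.
\end{equation*}
Let $I_2$ and $J_2$ be the sets of red and blue vertices whose labels are neither $\alpha$ nor $\beta$. Let $D$ be the sum of $H_{ij}$ over the pairs in $I_2\times J_2$ with equal labels. Give these labels independent uniform signs, use them as $\sigma$ on $I_2\cup J_2$, and put $\sigma=0$ elsewhere. Taking expectations in Eq.~\eqref{eq:two} gives $D\le2\omega$. If $\alpha=\beta$, it follows that $\Sigma=D+H(I_2,J_2)\le5\omega/2$.

If $\alpha\ne\beta$, let $I_1$ be the set of red vertices labeled $\beta$, and $J_1$ the set of blue vertices labeled $\alpha$. Then
\begin{align*}
\Sigma&=D-2H(I_1,J_1)-H(I_1,J_2)-H(I_2,J_1)\\
&=\big[D-H(I_1,J_1)\big]+\big[-H(I_1\cup I_2,J_1\cup J_2)\big]+H(I_2,J_2).
\end{align*}
The first bracket is at most $2\omega$, by the same random signs together with $\sigma=1$ on $I_1$ and $\sigma=-1$ on $J_1$. The other two terms are at most $2\omega$ and $\omega/2$ by Eq.~\eqref{eq:two}. In both cases, $mQ_b^*\le9\omega/2+o(1)$.

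If $H$ has an entry $+1$, then Eq.~\eqref{eq:two} gives $\omega\ge2$, and
\begin{equation*}
r\ge\frac{\omega-1/8}{9\omega/2}-o(1)\ge\frac5{24}-o(1).
\end{equation*}
Otherwise all $k$ nonzero entries are $-1$. Then $\Sigma\le2k$, and $\omega\ge k/2$ by Eq.~\eqref{eq:two}. For $k\ge2$ this gives $r\ge(k/2-1/8)/(2k)-o(1)\ge7/32-o(1)$, and $7/32>5/24$. For $k=1$ the network is $K^-_{s,t}$, and Lem.~\ref{lem:one} applies.
\end{proof}

When $Q_b^*$ is larger, rounding becomes negligible. The key observation is that replacing $F_i$ by $(F_i+y)/2$ and $F_j$ by $(F_j+x)/2$ balances every community and divides $Q_b$ by exactly four.

\begin{lem}\label{lem:four}
In a hub-free sequence with $mQ_b^*\to\infty$, we have $r\ge1/4-o(1)$. There are such sequences with $r\to1/4$.
\end{lem}

\begin{proof}
Each color has at most $\sqrt m/2$ vertices of degree above $2\sqrt m$, so at most $m/4$ edges join two such vertices. Hence we may assume that the set $W$ of blue vertices of degree at most $2\sqrt m$ has $\vol(W)\ge3/8$.

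Fix $L\ge2$. By Lem.~\ref{lem:round}(c), some division $F^0$ with $L$ labels has $Q_b(F^0)\ge(1-1/L)Q_b^*$. Let $x^0,y^0$ be its volume vectors, let $\mathbf 1$ be the all-ones vector, and define
\begin{equation*}
F_i=\Big(1-\frac1L\Big)\frac{F_i^0+y^0}{2}+\frac{\mathbf 1}{L^2},\qquad
F_j=\Big(1-\frac1L\Big)\frac{F_j^0+x^0}{2}+\frac{\mathbf 1}{L^2}.
\end{equation*}
Then $x=y$ and $Q_b(F)\ge(1-1/L)^3Q_b^*/4$.

Apply Lem.~\ref{lem:round}(b) to the red vertices, and then to the blue vertices outside $W$. At most $2L$ fractional vertices remain outside $W$. Since $Q_b$ is affine in each vector, we can make them integral one by one without decreasing $Q_b$. The sequence is hub-free, so now $z=(x-y)/\vol(W)=o(1)$.

Let $\phi(t)$ be the value of $Q_b$ after adding $tz$ to $F_j$ for every $j\in W$. All coordinates on $W$ are at least $1/L^2$, so this is a fractional division for $|t|\le t_0$, where $t_0\to\infty$. The function $\phi$ is affine, $\phi(0)\ge0$, and $\phi(-t_0)\le Q_b^*$. Thus $\phi(1)\ge\phi(0)-Q_b^*/t_0$. At $t=1$ we again have $x=y$. Applying Lem.~\ref{lem:round}(b) to $W$, and then Lem.~\ref{lem:round}(a), we obtain
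\begin{equation*}
Q^*\ge\phi(1)-\frac Lm\ge\Big(\frac{(1-1/L)^3}{4}-o(1)\Big)Q_b^*.
\end{equation*}
As $L$ is arbitrary, the first statement follows.

For the second, delete the $k=l^2$ edges of a $K_{l,l}$ from $K_{s,s}$, where $l\to\infty$ and $l=o(s)$. Let $X$ and $Y$ be the color classes. By Eq.~\eqref{eq:defect}, $mQ_b(F)$ equals, up to $o(k)$, the sum of $-\langle F_i-\bar x,F_j-\bar y\rangle$ over the deleted edges. Each term is at most $2$. Put the red vertices of $K_{l,l}$ and the blue vertices outside it in one community, and all other vertices in a second. Each term is then $2(1-l/s)^2$. Hence $mQ_b^*=(2+o(1))k$.

If $F$ maximizes $Q$, then $\|x-y\|^2\le4Q_b^*=o(1)$. Since $k=o(m)$, also $\|\bar x-\bar y\|=o(1)$. Each term is then at most $\|F_i-F_j-\bar x+\bar y\|^2/4\le1/2+o(1)$. Thus $r\le1/4+o(1)$.
\end{proof}

It remains to treat networks with hubs, where moving a single vertex changes the volumes by a constant. In Lems.~\ref{lem:hub}--\ref{lem:cases}, we assume that $p\ge q$, that $p$ and $q$ converge, and that $\lim p>0$. Because the network is simple, a hub has many distinct neighbors. This has three consequences.

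\begin{lem}\label{lem:hub}
(a) In some division maximizing $Q_b$, every vertex has a neighbor in its own community. For this division, $\tau:=\sum_c(x_c-y_c)^+\le1-p-q+2/m$.

(b) We have $\sum_j(pd_j-1)^+\le mQ_b^*/2$ and $q=O(Q_b^*)$.

(c) If $\lim q>0$, then $Q_b^*\ge2pq/(p+q)-o(1)$.
\end{lem}

\begin{proof}
Let $i_0$ and $j_0$ be a red and a blue vertex of largest degree.

(a) Among the optimal divisions, take one with the most edges inside communities. A blue vertex $j$ placed in $C$ contributes $\sum_{i\in C}M_{ij}/m$. These numbers sum to zero over all $C$, and the community of $j$ has the largest one. If $j$ has no neighbor there, that number is nonpositive, so all of them vanish. We could then move $j$ to the community of a neighbor, contrary to our choice. Red vertices are treated in the same way.

Let $N$ consist of the neighbors of $i_0$ and of $j_0$, other than $i_0$ and $j_0$ themselves. Assign to each blue vertex of $N\cap C$ an edge joining it to $C$, and to each red vertex of $N\cap C$ its edge to $j_0$. These edges are distinct and have their red ends in $C$, so $R_C\ge|N\cap C|$. Symmetrically, $B_C\ge|N\cap C|$. Hence $1-\tau=\sum_c\min\{x_c,y_c\}\ge|N|/m\ge p+q-2/m$.

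(b) Since $pd_j-1\le-M_{i_0j}$, the first claim follows from Eq.~\eqref{eq:rect}. It implies $pq\le1/m+Q_b^*/2$, and $1/m=O(Q_b^*)$ by Lem.~\ref{lem:near}.

(c) Call a vertex \textit{heavy} if its degree exceeds $m^{2/3}$, and \textit{small} if its degree is at most $m^{1/4}$. Let $h$ and $h'$ be the volumes of the heavy red and the heavy blue vertices. At most $m^{2/3}$ edges join two heavy vertices. Thus $h+h'\le1+o(1)$. Since $h'\ge q$ for large $m$, Eq.~\eqref{eq:rect} gives
\begin{equation}\label{eq:h1}
Q_b^*\ge2qh-o(1).
\end{equation}

All but $o(m)$ vertices are small, so there are at least $(p-o(1))m$ small blue vertices and at least $(q-o(1))m$ small red vertices. Let $\alpha m$ and $\beta m$ be the numbers of small blue and small red vertices that have a non-heavy neighbor. We construct a division as follows.

The heavy red vertices and the small blue vertices with only heavy neighbors form one community. Its contribution is its blue volume times $1-h$, which is at least $(p-\alpha)(1-h)-o(1)$. The analogous community for the heavy blue vertices contributes at least $(q-\beta)h-o(1)$, because $1-h'\ge h-o(1)$.

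If $\alpha\ge\beta$, attach each of the $\alpha m$ blue vertices to one non-heavy neighbor. This gives stars disjoint from the two communities above, and we make each star a community. Each of their edges has $M_{ij}\ge1-m^{-1/12}$, so the stars contribute at least $\alpha-o(1)$. If $\beta>\alpha$, do the same with the colors exchanged. All other vertices become singletons, which contribute zero.

Since $\max\{\alpha,\beta\}\ge\alpha(1-h)+\beta h$, we obtain
\begin{equation}\label{eq:h2}
Q_b^*\ge p-(p-q)h-o(1).
\end{equation}
Adding $p-q$ times Eq.~\eqref{eq:h1} to $2q$ times Eq.~\eqref{eq:h2} proves (c).
\end{proof}

If $p$ is large, the communities can be nearly balanced by moving blue vertices alone.

\begin{lem}\label{lem:blue}
We have $r\ge\min\{p,1/2\}-q/(8p)-o(1)$.
\end{lem}

\begin{proof}
Fix $L$. Merging communities in the division of Lem.~\ref{lem:hub}(a), we get a division $F$ with $L$ labels and $Q_b(F)\ge(1-1/L)Q_b^*$. Every blue vertex still has a neighbor in its community. Hence $mx_c$ is at least the number of blue vertices labeled $c$, and Lem.~\ref{lem:hub}(b) gives $\sum_c(py_c-x_c)^+\le Q_b^*/2$. With $\lambda=\min\{p,1/2\}+Q_b^*/2<1$, it follows that
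\begin{equation*}
\delta:=\sum_c(\lambda y_c-x_c)^+\le Q_b^*.
\end{equation*}

Let $z$ be the probability vector with $z_c=(x_c-\lambda y_c)^+/(1-\lambda+\delta)$. Replace every blue vector $F_j$ by $\lambda F_j+(1-\lambda)z$, and call the result $F'$. In $F'$, the positive coordinates of $x-y$ sum to $\delta$ and the negative ones to $-\delta$. Therefore
\begin{equation*}
Q(F')\ge\lambda\Big(1-\frac1L\Big)Q_b^*-\frac{\delta^2}{2}\ge\Big(\min\Big\{p,\frac12\Big\}-\frac1L\Big)Q_b^*.
\end{equation*}

By Lem.~\ref{lem:round}(b), we may assume that the set $W$ of fractional vertices consists of at most $L$ blue vertices. By Lem.~\ref{lem:hub}(b), the loss in Lem.~\ref{lem:round}(a) is at most
\begin{equation*}
\frac{q}{4pm}\sum_{j\in W}pd_j\le\frac{q}{4pm}\Big(L+\frac{mQ_b^*}{2}\Big)=\Big(\frac{q}{8p}+o(1)\Big)Q_b^*.
\end{equation*}
As $L$ is arbitrary, the lemma follows.
\end{proof}

For the other values of $p$ and $q$, we first merge into two communities and then move vertices of both colors. Note that $p<1$, since a star is a biclique. Define
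\begin{equation*}
\rho(t)=\max\Big\{\frac{1+t}{(1-p)^2},\ \frac{(1+t)^2}{1-p^2}\Big\}.
\end{equation*}

\begin{lem}\label{lem:bisect}
With $\tau$ as in Lem.~\ref{lem:hub}(a), we have
\begin{align}
Q_b^*&\le\big(1+(1+\tau)^2\big)\big(Q^*+p^2/8+1/m\big),\label{eq:C}\\
Q_b^*&\le\big(\rho(0)+\rho(\tau)\big)\big(Q^*+q^2/8\big).\label{eq:B}
\end{align}
\end{lem}

\begin{proof}
Consider first a division with two labels, bipartite modularity $T$, and imbalance $t=|x_1-y_1|$. We show that
\begin{equation}\label{eq:pair}
T\le(1+t)^2\big(Q^*+p^2/8+1/m\big),\qquad T\le\rho(t)\big(Q^*+q^2/8\big).
\end{equation}
We may assume that $T>0$. One community has red part $I$ and blue part $J$ with volumes $a$ and $b=a-t$, where $0<b\le a<1$. We have $T=2M(I,J)/m$.

Suppose that $f$ takes values in $[0,1]$ on the red vertices, that $\sum_id_if_i/m=u$, and that $2f^\top M1_J/m\ge uT/a$. On the blue vertices put
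\begin{equation*}
g=u+\lambda(1_J-b),\qquad\lambda=\min\Big\{\frac ub,\frac{1-u}{1-b}\Big\}.
\end{equation*}
Then $(f,g)$ defines a fractional division with $x=y$ and $Q\ge\eta(u)T$, where
\begin{equation*}
\eta(u)=\min\Big\{\frac{u^2}{ab},\ \frac{u(1-u)}{a(1-b)}\Big\}.
\end{equation*}
Write $w=a/(1+t)$ and $w'=1-w=(1-b)/(1+t)$.

For the first inequality in Eq.~\eqref{eq:pair}, take $f=(w/a)1_I$, so that $\eta(u)=(1+t)^{-2}$. Lemma~\ref{lem:round}(b) leaves at most one fractional vertex of each color. If there are two, move them along the line on which $x+y$ is constant. By Eq.~\eqref{eq:Q}, $Q$ is affine on this line, apart from the term of a possible edge between them. So one of them can be made integral at a cost of at most $1/m$. Rounding the last vertex costs at most $p^2/8$ by Lem.~\ref{lem:round}(a).

For the second inequality, it suffices to find an integral $f$ with $\eta(u)\ge1/\rho(t)$, since then only one blue vertex needs rounding. If $a\le1/2$, take $f=1_I$, for which $\eta(a)\ge1/(1+2t)\ge1/\rho(t)$. If $a>1/2$, put
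\begin{equation*}
\nu=\min\Big\{\frac{p}{1-p},\frac t2\Big\},\qquad z=\max\Big\{\frac12,\,w-\nu w'\Big\}\le a,
\end{equation*}
and note that $\rho(t)=(1+t)^2/[(1-p)^2(1+2\nu)]$. Order the vertices $i\in I$ by decreasing $M(\{i\},J)/d_i$. Let $f$ be the indicator of the shortest initial segment of volume at least $(1-p)z$. Then $2f^\top M1_J/m\ge uT/a$ and
\begin{equation*}
(1-p)z\le u\le(1-p)z+p.
\end{equation*}

Since $t\ge2\nu$, we have $b/(1+t)=w-t/(1+t)\le w-2\nu/(1+2\nu)$. Also $|w-\nu w'|\le z$, because $\nu\le1/2$. Hence
\begin{equation*}
\frac{ab}{\rho(t)}\le(1-p)^2w(w-2\nu w')\le(1-p)^2z^2\le u^2.
\end{equation*}
The midpoint of the interval containing $u$ is at least $1/2$, so $u(1-u)$ is smallest at its right end. Thus
\begin{equation*}
u(1-u)\ge(1-p)^2(z+\nu)(1-z)\ge(1-p)^2(1+2\nu)ww'=\frac{a(1-b)}{\rho(t)}.
\end{equation*}
The middle inequality holds because $(z+\nu)(1-z)$ equals $(1+2\nu)/4$ or $(1+\nu)^2ww'$, according to the value of $z$. This proves Eq.~\eqref{eq:pair}.

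Now merge the division of Lem.~\ref{lem:hub}(a) at random into two labels. By Lem.~\ref{lem:round}(c), $\mathbb{E}T=Q_b^*/2$. Separate the communities with $x_c>y_c$ from those with $x_c<y_c$. This expresses $t$ as $|\xi-\xi'|$, where $\xi,\xi'\in[0,\tau]$ are independent and have mean $\tau/2$. Hence $t\le\tau$, and the inequality $\tau|\xi-\xi'|\le\tau(\xi+\xi')-2\xi\xi'$ gives $\mathbb{E}t\le\tau/2$. Every increasing convex function $\phi$ therefore satisfies $\mathbb{E}\phi(t)\le(\phi(0)+\phi(\tau))/2$. Taking expectations in Eq.~\eqref{eq:pair} finishes the proof.
\end{proof}

Together, these three estimates cover all values of $p$ and $q$.

\begin{lem}\label{lem:cases}
We have $\liminf r>1/5$.
\end{lem}

\begin{proof}
In this proof, $p$ and $q$ denote the limits, and $\theta=q/p$. We have $p+q\le1$. By Lem.~\ref{lem:hub}(a), we may replace $\tau$ by $1-p-q$ in the limits of Eqs.~\eqref{eq:C} and \eqref{eq:B}.

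First, suppose that $\theta\ge2/5$. For $0\le s\le1$ we have $(5-4s+s^2)(5+4s)=25-11s^2+4s^3\le25$. Using this with $s=p+q$, Eq.~\eqref{eq:C} and Lem.~\ref{lem:hub}(c) give
\begin{equation*}
\liminf r\ge\frac{1}{1+(2-p-q)^2}-\frac{p+q}{16\theta}\ge\frac15+(p+q)\Big(\frac4{25}-\frac5{32}\Big)>\frac15.
\end{equation*}

Second, if $\theta<2/5$ and $p>1/5+\theta/8$, the claim follows from Lem.~\ref{lem:blue}.

Finally, suppose that $\theta<2/5$ and $p\le1/5+\theta/8$. Then $p\le1/4$ and $q\le1/10$. Divided by $Q_b^*$, the rounding term in Eq.~\eqref{eq:B} is at most $q(1+\theta)/16+o(1)$. This follows from Lem.~\ref{lem:hub}(c) if $q>0$, and from Lem.~\ref{lem:hub}(b) if $q=0$. With $\kappa=\rho(0)+\rho(1-p-q)$, we get
\begin{equation*}
\liminf r\ge\frac1\kappa-\frac{7q}{80}\ge\frac15+\frac{5-\kappa-2.2q}{25}.
\end{equation*}
It remains to check that $\kappa+2.2q<5$. We have $\kappa=\max\{\kappa_1,\kappa_2\}$, where
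\begin{equation*}
\kappa_1=\frac{3-p-q}{(1-p)^2},\qquad\kappa_2=\frac1{(1-p)^2}+\frac{(2-p-q)^2}{1-p^2}.
\end{equation*}
Since $\kappa_1$ increases with $p$, we have $\kappa_1+2.2q\le44/9+(2.2-16/9)q<4.94$.

Since $4-2p-q\ge3.4$, we have $\kappa_2+2.2q\le\psi(p)-1.2q$, where
\begin{equation*}
\psi(p)=\frac1{(1-p)^2}+\frac{(2-p)^2}{1-p^2}=\frac1{(1-p)^2}+\frac1{2(1-p)}+\frac9{2(1+p)}-1.
\end{equation*}
This function is convex, with $\psi(0)=5$, $\psi(0.225)<4.99$, and $\psi(0.25)<5.05$. Thus $\psi(p)<5$ for $0<p\le0.225$. For $p>0.225$, we have $\theta\ge8(p-1/5)>1/5$, so $q>0.045$ and $\psi(p)-1.2q<5.05-0.054<5$.
\end{proof}

All sequences of networks are now accounted for, and we can state the answer.

\begin{thm}\label{thm:main}
All but finitely many simple bipartite networks without isolated vertices, other than bicliques, satisfy
\begin{equation*}
Q^*\le Q_b^*<5Q^*.
\end{equation*}
Moreover, the following hold.

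(i) The constant $5$ is best possible, since $Q_b^*/Q^*\to5$ on $K^-_{s,s+1}$.

(ii) There is a constant $\gamma<5$ such that $Q_b^*\le\gamma Q^*$ for all but finitely many networks outside the family $K^-_{s,s+1}$.

(iii) If the maximum degree is $o(m)$ and $mQ_b^*\to\infty$, then $Q_b^*\le(4+o(1))Q^*$, and the constant $4$ is best possible.
\end{thm}

\begin{proof}
Statements (i) and (iii) are contained in Lems.~\ref{lem:one} and \ref{lem:four}.

If (ii) fails, there is a sequence of networks outside the family with $m\to\infty$ and $\limsup r\le1/5$. Exchange the colors so that $p\ge q$. Pass to a subsequence in which $p$ and $q$ converge, and in which $mQ_b^*$ either is bounded or tends to infinity. If $\lim p>0$, this contradicts Lem.~\ref{lem:cases}. If $\lim p=0$, it contradicts Lem.~\ref{lem:tiny} or Lem.~\ref{lem:four}. Hence (ii) holds.

The displayed inequalities follow from Eq.~\eqref{eq:Q}, statement (ii), and Lem.~\ref{lem:one}.
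\end{proof}

\section{Concluding remarks}

We have shown that ignoring the colors of a large simple bipartite network lowers its maximal modularity by a factor of less than five, and that no smaller constant is valid. In particular, among sufficiently large bipartite networks, only bicliques have zero standard modularity. More quantitatively, let $N=\max_{I,J}|M(I,J)|/m$ be the normalized cut norm of $M$. Equation~\eqref{eq:rect} and Lem.~\ref{lem:round}(c) give $2N\le Q_b^*\le4N$, so Thm.~\ref{thm:main} yields $2N/5\le Q^*\le4N$ for all sufficiently large bipartite networks.

Two questions remain open. Our proof gives no explicit bound on the size of the exceptional networks. We know of no exception, and we conjecture that $Q_b^*\le5Q^*$ holds for every simple bipartite network. It would also be useful to determine the largest possible difference $Q_b^*-Q^*$, since the networks that we use to show sharpness have modularity tending to zero.

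\end{document}
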